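# Sparse Mixture Detection over Networks: A Single-Letter Limit and the Optimality of Censoring

Claude

*Autonomous unpublished manuscript*

***Abstract*—Several sensors observe the same n cells in independent noise and must decide whether a fraction of the cells carry a signal. Each link between them has its own bit budget. We give a single-letter index that determines, up to logarithmic factors, when consistent detection is possible. The result holds for arbitrary noise laws, joint signal laws and sparsity levels, on every two-way network with unlimited interaction and on every one-way tree. A censoring test, which only forwards or discards individual samples, attains the limit. For Gaussian mixtures, including heteroskedastic and correlated ones, we find the sharp detectable region in the link exponents and cover it with one adaptive test built from one-bit quantizers.**

***Index Terms*—Decentralized detection, sparse mixture, quantization, censoring, communication complexity**

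## I. Introduction

A sparse signal in Gaussian noise can be detected only above a sharp boundary [1], [2]. Ligo, Moustakides and Veeravalli [3] reached this boundary by quantizing each sample and counting, with sensor networks as a main motivation. In their model each cell (a pixel or a frequency bin, say) is measured once, so a few counts summarize the data.

When several sensors measure the same cells, the signal may be undetectable at every sensor and yet detectable from the pooled data. The evidence then lies in coincidences between sensors, which local counts discard. Two questions arise:

1) For which topologies and link budgets is consistent detection possible?
2) Does sample-by-sample processing suffice, or can vector quantization, sketching and network coding do much better?

We answer both for two-way networks and trees, without Gaussian assumptions. Our main contribution is a converse for all interactive protocols, stated in Sec. III. It shows that no coding scheme improves on censoring by more than logarithmic factors. Since the mixture proportion may equal one, the result also covers every simple alternative to a product distribution. Earlier work is reviewed in Sec. III-A.

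## II. Problem Formulation

Fix a set of nodes $V=\{1,\dots,K\}$. Cell $i$ produces $X_i=(X_i^1,\dots,X_i^K)\in\mathcal X=\prod_v\mathcal X_v$, and node $v$ sees $X_1^v,\dots,X_n^v$. The cells are i.i.d., with

$$
\begin{aligned}
\mathsf H_0:&\ X_i\sim F=F_1\otimes\cdots\otimes F_K,\\
\mathsf H_1:&\ X_i\sim P=(1-\epsilon)F+\epsilon G.
\end{aligned}\tag{1}
$$

The law $G$ and the proportion $\epsilon\in(0,1]$ are arbitrary. The alphabets are finite, $F$ has full support, and everything except $K$ may depend on $n\ge3$. Gaussian data will be reduced to this setting. A relay is a node with a one-letter alphabet.

Node $v$ may send $B_{vw}\in\{0,1,2,\dots\}$ bits to node $w$, and $(v,w)$ is a *link* if $B_{vw}>0$. Every node has a directed path to a designated fusion node. The network is *two-way* if $B_{vw}=B_{wv}$ for all $v,w$. It is a *tree* if its links form a tree directed toward the fusion node, as in the parallel and tandem architectures.

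A *protocol* is a prescheduled sequence of one-bit transmissions within these budgets. Each bit may be any function of the sender's samples, the bits it has received, and a shared random seed. At the end the fusion node decides. A sequence of protocols is *consistent* if its false alarm and miss probabilities $\mathsf P_{\rm FA},\mathsf P_{\rm MD}$ tend to zero.

Write $\mathsf E$ for expectation under $F$, and $\mathsf E_T$ for conditional expectation given $x_T=(x^v)_{v\in T}$. Put

$$
f=\frac PF-1,\qquad f_T=\mathsf E_Tf,\qquad \Phi(t)=\frac{t^2}{1+|t|}.
$$

A *priority family* $\psi$ assigns to each $T\subseteq V$ a function $\psi_T\ge0$ of $x_T$ with $\mathsf E\psi_T=1$. In particular $\psi_\emptyset=1$. For $C\subseteq V$, let $B(C)$ be the largest budget of a link leaving $C$, or zero if there is none. A partition $\mathcal P$ of $V$ *splits* $J$ if no block contains $J$. For nonempty $J\subseteq V$ define

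$$
N_J^\psi(x)=\min\Big\{n,\ \min_{\mathcal P\text{ splits }J}\ \max_{C\in\mathcal P}B(C)\,\psi_{C\cap J}(x)\Big\},\tag{2}
$$

so that $N_J^\psi=n$ when $|J|=1$. The *detection index* is

$$
\Delta=\max_{J,\psi}\ \mathsf E\big[N_J^\psi\,\Phi(f_J)\big].\tag{3}
$$

Here $\mathsf E\Phi(f_J)$ is comparable to the squared Hellinger distance seen by the sensors in $J$. The weight $N_J^\psi(x)$ is the number of cells in which the network can afford to look for the pattern $x_J$. Multiplying $n$ and all budgets by $t$ multiplies $\Delta$ by $t$.

The *censoring test* takes a maximizer $(J,\psi)$ of (3), sets $N=N_J^\psi$ and $\bar\psi_T=\max_{T'\subseteq T}\psi_{T'}$, and ignores the samples of nodes outside $J$.

1) For each cell $i$, node $v$ keeps a record $(i,T,x_T)$ of the values it knows, starting with $T=\{v\}\cap J$.
2) In each of $K^2$ rounds, it sends this record on link $(v,w)$ if $i\le B_{vw}\bar\psi_T(x_T)$. If more than $2^{K+1}B_{vw}+\log n$ records qualify, it raises a flag instead.
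3) The nodes compute, to within $K/2$,
$$
S=\sum_{i=1}^n\mathbb 1_{\{i\le N(X_i)\}}\frac{f_J(X_i)}{1+|f_J(X_i)|}.\tag{4}
$$
The test selects $\mathsf H_1$ if a flag was raised or the result exceeds the midpoint of the two means of $S$.

Throughout, $\Lambda=\log(n|\mathcal X|)$, logarithms are natural, and $\lesssim$ hides constants that depend only on $K$.

## III. Main Results

The single-sensor benchmark is the following.

**Theorem 1** ([1], [2]). *Let $K=1$, $F=\mathcal N(0,1)$, $G=\mathcal N(\sqrt{2r\log n},1)$ and $\epsilon=n^{-\beta}$. Set $r_{\rm crit}(\beta)=\beta-\frac12$ for $\frac12<\beta\le\frac34$ and $r_{\rm crit}(\beta)=(1-\sqrt{1-\beta})^2$ for $\frac34<\beta<1$. Consistent tests exist if $r>r_{\rm crit}(\beta)$ and do not exist if $r<r_{\rm crit}(\beta)$.*

For networks, we begin with the performance of the censoring test. All proofs are in the Appendix.

**Lemma 1.** *On a two-way network or a tree, the censoring test can be carried out with $\lesssim(B_{vw}+\log n)\Lambda$ bits on each link $(v,w)$, and*
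$$\mathsf P_{\rm FA}+\mathsf P_{\rm MD}\lesssim \frac1\Delta+\frac1n .$$

Our main result is the matching converse.

**Theorem 2.**

*1) On any network, every protocol satisfies*
$$
1-\mathsf P_{\rm FA}-\mathsf P_{\rm MD}\ \lesssim\ (\log n)\sqrt{\Lambda\Delta+1/n}.\tag{5}
$$

*2) Let the network be two-way or a tree, and let $|\mathcal X|\le n^{O(1)}$. Suppose some sequence of protocols keeps $\mathsf P_{\rm FA}+\mathsf P_{\rm MD}$ bounded away from one. Then the censoring test is consistent for the same laws $F,P$, using $O(n\log^4n)$ cells and $O(B_{vw}\log^5n)$ bits on each link.*

One consequence concerns blackboard protocols, in which every bit is heard by all nodes. For every source, a single pass along a chain is almost as good.

**Corollary 1.** *Let $|\mathcal X|\le n^{O(1)}$, and suppose blackboard protocols with $B\ge1$ bits keep $\mathsf P_{\rm FA}+\mathsf P_{\rm MD}$ bounded away from one. Then, for a suitable ordering of the nodes, a one-way tandem is consistent using $O(n\log^4n)$ cells and $O(B\log^5n)$ bits per link.*

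On the scale of Theorem 1 the logarithmic factors disappear, and (3) gives a sharp boundary. Let

$$
F=\mathcal N(0,I_K),\qquad G=\mathcal N(\sqrt{2\log n}\,\theta,\Sigma),\qquad \epsilon=n^{-\beta},\tag{6}
$$

with $\theta\in\mathbb R^K$, $\Sigma\succ0$ and $\beta\in(\frac12,1)$ fixed. Fix the links and give them budgets $n^{\kappa_{vw}+o(1)}$ with $\kappa_{vw}>0$. Let $\kappa(C)$ be the largest exponent of a link leaving $C$, or $-\infty$ if there is none. For $u\in\mathbb R^J$ define

$$
\begin{aligned}
a_J(u)&=\beta+(u-\theta_J)^{\mathsf T}(\Sigma_{JJ})^{-1}(u-\theta_J),\\
h_J(u)&=\max\{a_J(u),\ 2a_J(u)-|u|^2\},\\
\nu_J(u)&=\min\Big\{1,\ \min_{\mathcal P\text{ splits }J}\ \max_{C\in\mathcal P}\big(\kappa(C)+|u_{C\cap J}|^2\big)\Big\},
\end{aligned}
$$

and put $\Gamma=\max_{J,u}\,[\nu_J(u)-h_J(u)]$.

**Theorem 3.** *Consider (6) on a two-way network or a tree. If $\Gamma<0$, every sequence of protocols has $\liminf(\mathsf P_{\rm FA}+\mathsf P_{\rm MD})\ge1$. There is one sequence of protocols, built from one-bit quantizers and not depending on $(\beta,\theta,\Sigma)$, that is consistent whenever $\Gamma>0$.*

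### A. Comparison to Related Work

For $K=1$, Theorem 3 concerns the problem solved in [1], [2] and, for unequal variances, in [4]. Our adaptive test follows [3] in combining Chebyshev bounds over a slowly growing family of quantizers. The exponent calculation is in the spirit of [5]. Censoring was proposed in [6] and optimized under constraints on the transmission rate in [7]. Here it is compared with all protocols.

Testing against independence under rate constraints goes back to [8], with multiterminal and interactive extensions in [9], [10]. That literature seeks exact error exponents for a fixed source. We do not determine such exponents. We determine the required cells and bits up to logarithms, uniformly over sources, which is what a sparse mixture calls for since its law changes with $n$. Uniform results of this kind appear in [11] for data that are independent across sensors under both hypotheses.

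The closest converses treat particular sources. They cover two parties with correlated binary or Gaussian data [12], [13], and set disjointness with independent inputs [14]. For Gaussian means, distributed testing without sparsity is treated in [15] and sparse estimation in [16]. In [17], sensors send the indices of threshold exceedances to recover a sparse support, and matching lower bounds are left open. We know of no earlier matching bounds for general sources with an individual budget on each link.

Our proof borrows the two-party tensorization of [12], [18] and the conditioning and cut-and-paste arguments of [19]. Inequality (14) is a weighted relative of the Hellinger-diameter bound in [20]. The new difficulty is that different patterns $x$ are blocked by different partitions of the network. We divide the likelihood ratio among the partitions by minimax duality. We then use Hoeffding's alternating sums [21] to turn each piece into two laws with equal marginals on the blocks.

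## IV. Numerical Example

Take two sensors with $\Sigma=I$ and a single link from node 1 to node 2 with exponent $\kappa$. Assume $0<\theta_v<\sqrt{r_{\rm crit}(\beta)}$, so neither sensor can detect alone. Put $u^*=\theta_1+\sqrt{1-\beta}$ and assume $(u^*)^2+\theta_2^2>1$. The critical link exponent is then

$$\kappa^*=1-\big(\theta_1+\sqrt{1-\beta}\big)^2 .$$

Indeed, for $J=\{1,2\}$ we have $\nu_J=\min\{1,\kappa+u_1^2\}$. If $u_1>u^*$, then $h_J>1$. If $u_1\le u^*$, then $h_J-u_1^2\ge\beta+\theta_1^2-2\theta_1u_1\ge\kappa^*$. This value is approached with $h_J<1$ by taking $u_2=\theta_2$ and $u_1\uparrow u^*$.

For $\beta=0.84$ and $\theta=(0.55,0.5)$, detection takes $n^{0.0975+o(1)}$ bits. Reversing the link raises this to $n^{0.19+o(1)}$. Here the stronger sensor should transmit and the weaker one should decide.

## V. Conclusions

For a fixed number of sensors with independent noise, the index (3) governs detection on two-way networks and trees, and censoring attains it up to logarithmic factors. We have not tried to optimize these factors.

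Independence of the noise is essential. Suppose two sensors hold identical uniform bits under $\mathsf H_0$ and disagree in a fraction $\epsilon$ of the cells under $\mathsf H_1$. A few random parities then detect the signal, while censoring must forward about $1/\epsilon$ samples.

Bound (5) holds on all directed networks, but we do not claim that it is tight there. Such networks can give relays overlapping sets of samples, so they include number-on-the-forehead communication problems. We leave that case and the case of growing $K$ open.

## Appendix

**Proof of Lemma 1:** We first show that, if no flag is raised, some node learns $x_J$ for every cell $i$ whose value $x$ satisfies $i\le N(x)$. Let $T_v$ be the set in the record of node $v$. These sets only grow, so they are stable after $K^2$ rounds. Call $(v,w)$ *open* if $i\le B_{vw}\bar\psi_{T_v}(x)$. An open link has $T_v\subseteq T_w$.

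In a two-way network the reverse of an open link is therefore open, and $T_v=T_w$. Partition $V$ into the components of the open links. Every node of a component $C$ knows $x_{C\cap J}$. If this partition split $J$, then by (2) some link leaving a component would be open, a contradiction.

In a tree, let $C$ be the subtree below a link $(v,w)$, with $\emptyset\ne C\cap J\ne J$. The partition $\{C,V\setminus C\}$ has $B(V\setminus C)=0$, so (2) gives $i\le B_{vw}\psi_{C\cap J}(x)$. By induction from the leaves, the lowest common ancestor of $J$ learns $x_J$.

The set of nodes that learn $x_J$ is a function of $(i,x_J)$. Hence the lowest-numbered such node can recognize itself and take the $i$th term of (4). Each node rounds its subtotal to an integer. Subtotals and flags reach the fusion node with $\lesssim\log n$ bits per link. A record takes $\lesssim\Lambda$ bits, which gives the stated load.

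A cell qualifies on $(v,w)$ only if $i\le B_{vw}\bar\psi_J(X_i)$. Under $\mathsf H_0$ these events are independent, and their expected number is at most $B_{vw}\mathsf E\bar\psi_J\le2^KB_{vw}$. By the Chernoff bound, each link causes a flag with probability at most $1/n$.

The means of $S$ differ by $d=\mathsf E[\lfloor N\rfloor\Phi(f_J)]\ge\Delta-2$, since $\mathsf E\Phi(f_J)\le\mathsf E|f_J|\le2$. With $s=f_J/(1+|f_J|)$, both $s^2$ and $s^2(1+f_J)$ are at most $\Phi(f_J)$. Thus $S$ has variance at most $d$ under either hypothesis. If $d\ge2K$, Chebyshev's inequality bounds each remaining error probability by $16/d$. Otherwise the claim is trivial. ∎

**Preliminaries for the converse.** Let $D$ denote relative entropy and $H^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$. We use Pinsker's inequality, the bounds $\mathrm{TV}\le H$ and $H^2\le D$, and the following fact [22]:

$$
\mu\le A\nu\quad\Longrightarrow\quad D(\mu\|\nu)\le(2+\log A)\,H^2(\mu,\nu).\tag{7}
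$$

Call $g:\mathcal X\to[-1,\infty)$ a *perturbation* if $\mathsf Eg=0$. It describes the cell law $(1+g)F$. For two perturbations, let $\mathrm{Adv}(g,g')$ be the largest absolute difference between the probabilities of selecting $\mathsf H_1$ under these laws, over all protocols on at most $n$ cells. This is a pseudometric, and deterministic protocols suffice to compute it.

For $t_j\ge0$ with $\sum_jt_j\le1$,

$$
\mathrm{Adv}\Big(\sum_jt_jg_j,\sum_jt_jg_j'\Big)\le\sum_j\mathrm{Adv}(g_j,g_j').\tag{8}
$$

To see this, view each law as a mixture and change one component at a time. Condition on which cells come from the other components and on their values. What remains is a protocol on fewer cells.

Since $(\sqrt{1+t}-1)^2\le2\Phi(t)$ for $t\ge-1$, and $H^2$ is subadditive over products,

$$
\mathrm{Adv}(0,g)\le\sqrt{2n\,\mathsf E\Phi(g)}.\tag{9}
$$

For any function $g$ and $C\subseteq V$, put $M_C(g)=\max_x\mathsf E_C\Phi(g)$. The function $\Phi$ is convex and even, so $M_C$ is convex and even, with $M_C(0)=0$. Conditional expectations commute under the product law $F$. Jensen's inequality therefore gives

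$$
M_C(\mathsf E_Tg)\le M_C(g)\qquad\text{for all }C,T\subseteq V.\tag{10}
$$

**Lemma 2.** *Let $g\ge-\frac12$ be a perturbation and $\mathcal P$ a partition of $V$. Define $\bar g$ by $1+\bar g=\prod_{C\in\mathcal P}(1+\mathsf E_Cg)$. Then*
$$
\mathrm{Adv}(g,\bar g)^2\lesssim\Lambda\sum_{C\in\mathcal P}B(C)M_C(g)+\frac1n .
$$

**Proof of Lemma 2:** *Step 1: reduction to two parties.* Fix a deterministic protocol. Number the blocks $C_1,\dots,C_m$ with the fusion node in $C_1$. Let $X^{(l)}$ be the data of block $l$, let $X^{(-l)}$ be the other data, and put $M_l=M_{C_l}(g)$. Let $\Pi$ list all bits sent between different blocks.

The bits leaving a block are determined by its data and the bits entering it. Consequently:

- each event $\{\Pi=\pi\}$ is a product set across the blocks;
- given $X^{(-l)}$, the variable $\Pi$ takes at most $2^{K^2B(C_l)}$ values;
- the decision is a function of $(\Pi,X^{(1)})$.

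Pass from $(1+g)F$ to $(1+\bar g)F$ by making blocks $m,m-1,\dots,2$ independent of the rest, one at a time. At each stage, condition on the data of the blocks already detached. The three properties persist, and by (10) the remaining marginal obeys the same bounds $M_l$.

It thus suffices to treat one stage. Put $Y=(X^{(1)},\dots,X^{(m-1)})$ and $Z=X^{(m)}$. We compare the cell laws $Q=(1+g)F$ and $\bar Q=Q_Y\otimes Q_Z$. All mutual informations are computed under $Q$.

*Step 2: reduction to single cells.* Let $U$ be generated from $(Y,Z)$ by a channel that factors into a function of $(U,Y)$ times a function of $(U,Z)$. Then $Y$ and $Z$ are conditionally independent given $U$ under $\bar Q$. Write $D_{YU}$ for the relative entropy between the laws of $(Y,U)$ under $Q$ and $\bar Q$, and similarly for other variables. The chain rule applied to $I(Y;Z)=D_{YZU}$ gives

$$
I(Y;Z)-I(Y;Z\mid U)=D_{YU}+D_{ZU}-D_U .
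$$

The right side lies between $D_{YU}$ and $D_{YU}+D_{ZU}$.

Let $U_i=(\Pi,Y_{<i},Z_{>i})$. The channel from $(Y_i,Z_i)$ to $U_i$, with the other cells drawn from $Q$, also factors. This is because $Y_{>i}$ and $Z_{<i}$ are independent given $(Y_{<i},Z_{>i})$. The chain rule gives $I(Y;Z\mid\Pi)\ge\sum_iI(Y_i;Z_i\mid U_i)$. Applying the identity first to $\Pi$ and then to each $U_i$,

$$
D_{Y\Pi}\le I(Y;Z)-I(Y;Z\mid\Pi)\le\sum_i\big(D_{Y_iU_i}+D_{Z_iU_i}\big).\tag{11}
$$

In the $i$th term only cell $i$ is switched to $\bar Q$. Let $L_x$ be the law of $U_i$ given $X_i=x$.

*Step 3: sensitivity of $L_x$ to $x$.* Since $Q\ge F/2$, we may generate each cell by a fair coin, drawing it from $F$ on heads and from $2Q-F$ on tails. Set $\Theta_j=*$ on heads and $\Theta_j=X_j$ on tails. Given $\Theta$, the data are independent across blocks and cells.

Let $W_x$ be the law of $(U_i,\Theta_{-i})$ given $X_i=x$. By this conditional independence, the probability of each output is a product of functions of the individual $x^{(l)}$. Hence $H(W_x,W_{x'})$ does not change when $x$ and $x'$ exchange some blocks.

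Let $x'[A]$ be $x'$ with the blocks in $A$ copied from $x$. For $l\notin A$,

$$
H(W_{x'[A\cup\{l\}]},W_{x'})=H(W_{x'[A]},W_{x'[l]})\le H(W_{x'[A]},W_{x'})+H(W_{x'[l]},W_{x'}).
$$

By induction, $H(W_x,W_{x'})\le\sum_lH(W_{x'[l]},W_{x'})$. Draw $x'\sim F$ and define

$$\varphi_{l,i}(x^{(l)})=\mathsf E_{x'}H^2(W_{x'[l]},W_{x'}).$$

Data processing and the triangle inequality through $W_{x'}$ give

$$
H^2(L_x,L_{\tilde x})\le2m\sum_l\big(\varphi_{l,i}(x^{(l)})+\varphi_{l,i}(\tilde x^{(l)})\big)\quad\text{for all }x,\tilde x.\tag{12}
$$

To bound $\mathsf E\varphi_{l,i}$, compare both laws in its definition with their average over block $l$, and use $H^2\le D$. For $l<m$ this yields

$$
\begin{aligned}
\mathsf E\varphi_{l,i}&\le4I\big(X_i^{(l)};U_i,\Theta_{-i}\mid X_i^{(-l)},\Theta_i=*\big)\\
&\le8I\big(X_i^{(l)};\Pi\mid\Theta,X^{(-l)},X^{(l)}_{<i}\big).
\end{aligned}
$$

The second line uses $\Pr(\Theta_i=*)=\frac12$ and the independence of the other cells from cell $i$. For $l=m$ the same bound holds with $X^{(m)}_{>i}$ in place of $X^{(l)}_{<i}$. Summing by the chain rule,

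$$
\sum_i\mathsf E\varphi_{l,i}\le8I\big(X^{(l)};\Pi\mid\Theta,X^{(-l)}\big)\lesssim B(C_l).\tag{13}
$$

*Step 4: a weighted contraction inequality.* Fix $i$ and a value $y$ of $Y_i$. Put $\mu=Q(\cdot\mid y)$, $\nu=Q_Z$ and $L_z=L_{(y,z)}$. Write $\mu L=\sum_z\mu(z)L_z$, and let $L_*=F_ZL$. Then $L_*\le2\nu L$ and

$$\mu L-\nu L=\sum_z(\mu-\nu)(z)\,(L_z-L_*).$$

At each output point, Cauchy–Schwarz gives

$$
(\mu L-\nu L)^2\le\Big[\sum_z\frac{(\mu-\nu)^2}{\mu+\nu}\big(\sqrt{L_z}-\sqrt{L_*}\big)^2\Big]\Big[\sum_z(\mu+\nu)\big(\sqrt{L_z}+\sqrt{L_*}\big)^2\Big].
$$

The last bracket is at most $10(\mu L+\nu L)$. Dividing by $\mu L+\nu L$ and summing over outputs,

$$
H^2(\mu L,\nu L)\le10\sum_z\frac{(\mu-\nu)^2}{\mu+\nu}\,H^2(L_z,L_*).\tag{14}
$$

By convexity and (12), $H^2(L_z,L_*)\lesssim\sum_l(\varphi_{l,i}+\mathsf E\varphi_{l,i})$, evaluated at $x=(y,z)$.

Now $D_{Y_iU_i}=\sum_yQ_Y(y)D(\mu L\|\nu L)$, and $\mu\le\nu/Q_Y(y)$. A value with $Q_Y(y)<(n^2|\mathcal X|)^{-2}$ contributes at most $Q_Y(y)\log(1/Q_Y(y))\le\sqrt{Q_Y(y)}$. Together these values contribute at most $n^{-2}$. For the others we use (7) and (14). The same argument applies with $Y$ and $Z$ exchanged, so

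$$
D_{Y_iU_i}+D_{Z_iU_i}\lesssim\Lambda\sum_l\mathsf E\big[R\,(\varphi_{l,i}+\mathsf E\varphi_{l,i})\big]+n^{-2},\qquad R=\frac{(Q-\bar Q)^2}{(Q+\bar Q)F}.\tag{15}
$$

*Step 5: bounding $R$.* Let $g_Y,g_Z$ be the conditional expectations of $g$ given $y$ and given $z$. Then

$$(Q-\bar Q)/F=g-g_Y-g_Z-g_Yg_Z.$$

For $t\ge-\frac12$ we have $1+t\ge(1+|t|)/3$. Thus $(Q+\bar Q)/F\ge(1+|t|)/9$ for each of the four terms $t$ on the right, and

$$
R\le36\big[\Phi(g)+\Phi(g_Y)+\Phi(g_Z)+\Phi(g_Yg_Z)\big].
$$

By (10), each of the first three terms has conditional mean at most $M_l$ given block $l$.

For the fourth, let $l<m$ and average over $z$ first. If $|g_Y|\ge1$, the average is at most $|g_Y|\,\mathsf E|g_Z|\le2\Phi(g_Y)$, because $\mathsf E|g_Z|\le1$. Otherwise it is at most $\mathsf E\Phi(g_Z)\le M_l$. For $l=m$, exchange $Y$ and $Z$.

Hence $\mathsf E_{C_l}R\lesssim M_l$ for every $l$. Since $\varphi_{l,i}$ depends only on block $l$, (11), (13) and (15) give

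$$D_{Y\Pi}\lesssim\Lambda\sum_lB(C_l)M_l+1/n.$$

Pinsker's inequality completes the proof. ∎

**Proof of Theorem 2:** Put $\delta=\sqrt{\Lambda\Delta+1/n}$. We show by induction on $k$ that there are constants $c_k\in(0,1]$, depending only on $K$, such that

$$
\mathrm{Adv}(0,c_kf_J)\lesssim\delta\qquad\text{whenever }|J|\le k.\tag{16}
$$

By (8), such a bound persists when $c_k$ is decreased. For $k=1$, (16) follows from (9) and (3) with $c_1=1$. Now let $|J|=k\ge2$.

*Step 1: dividing $f_J$ among the partitions.* Let $\tau$ range over a symbol $0$ and all partitions that split $J$. Put $A_0=n$ and $A_{\mathcal P}=\sum_{C\in\mathcal P}B(C)\psi_{C\cap J}$. For functions $\lambda_\tau\ge0$ of $x_J$ with $\sum_\tau\lambda_\tau=1$, consider

$$
\Psi(\lambda,\psi)=\mathsf E\Big[\Phi(f_J)\sum_\tau\lambda_\tau A_\tau\Big].
$$

For each $\psi$ we have $\min_\lambda\Psi\le K\,\mathsf E[\Phi(f_J)N_J^\psi]\le K\Delta$. The function $\Psi$ is affine in each argument, and both domains are compact and convex. By the minimax theorem, a single $\lambda$ satisfies $\Psi(\lambda,\psi)\le K\Delta$ for all $\psi$.

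All terms of $\Psi$ are nonnegative, and $\psi_{C\cap J}$ may be concentrated on any one value of $x_{C\cap J}$. Using also $\Phi(\lambda t)\le\lambda\Phi(t)$ for $\lambda\in[0,1]$, we obtain

$$
n\,\mathsf E\Phi(\lambda_0f_J)\le K\Delta,\qquad B(C)\,M_C(\lambda_{\mathcal P}f_J)\le K\Delta\quad(C\in\mathcal P).\tag{17}
$$

*Step 2: matching the marginals.* Let $g_\tau=\frac14\big(\lambda_\tau f_J-\mathsf E[\lambda_\tau f_J]\big)$. Since $f_J\ge-1$ and $\mathsf E(f_J)_+\le1$, this is a perturbation with $g_\tau\ge-\frac12$. Also $\sum_\tau g_\tau=f_J/4$.

Let $\mathcal T^+$ and $\mathcal T^-$ consist of the sets $T\subseteq J$ for which $|J\setminus T|$ is even and odd, respectively. Put

$$
g_\tau^\pm=2^{1-k}\sum_{T\in\mathcal T^\pm}\mathsf E_Tg_\tau .
$$

These are perturbations bounded below by $-\frac12$. By convexity and (10), $M_C(g_\tau^\pm)\le M_C(\lambda_\tau f_J)$ for every $C$, including $C=\emptyset$.

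Suppose $C$ misses some $v\in J$. Adding or removing $v$ pairs $\mathcal T^+$ with $\mathcal T^-$ and leaves $\mathsf E_C\mathsf E_T=\mathsf E_{C\cap T}$ unchanged. Hence $\mathsf E_Cg_\tau^+=\mathsf E_Cg_\tau^-$.

For $\tau=\mathcal P$ this applies to every block. Lemma 2 therefore compares $g_\tau^+$ and $g_\tau^-$ with the same product law, and (17) gives $\mathrm{Adv}(g_\tau^+,g_\tau^-)\lesssim\delta$. For $\tau=0$ the same bound follows from (9) and (17). Summing over $\tau$ by (8), we get, for every sufficiently small constant $c>0$,

$$
\mathrm{Adv}\Big(c\sum_{T\in\mathcal T^+}f_T,\ c\sum_{T\in\mathcal T^-}f_T\Big)\lesssim\delta .
$$

The term $f_J$ appears only on the left, and all other terms have $|T|<k$. If also $c\le2^{-k}c_{k-1}$, then (8) and the induction hypothesis remove those terms at a total cost $\lesssim\delta$. This proves (16).

*Step 3: restoring the scale.* Let $c=c_K$ and $t_j=1-(1-c)^j$. Since $t_{j+1}f=t_jf+(1-t_j)\,cf$, (8) gives

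$$\mathrm{Adv}(t_jf,t_{j+1}f)\le\mathrm{Adv}(0,cf)\lesssim\delta.$$

For $j=\lceil2c^{-1}\log n\rceil$, coupling the cells gives $\mathrm{Adv}(t_jf,f)\le n(1-t_j)\le1/n$. Thus $\mathrm{Adv}(0,f)\lesssim\delta\log n$, which is (5).

For part 2, (5) shows that $\Delta\log^3n$ is bounded away from zero for large $n$. Multiply $n$ and all budgets by $\lceil\log^4n\rceil$. The new index tends to infinity, and Lemma 1 applies. ∎

**Proof of Corollary 1:** The complete network with all budgets equal to $B$ can simulate the blackboard. Let $(J,\psi)$ attain its index $\Delta$. By the proof of Theorem 2, it suffices to find a tandem with budgets $B$ and index at least $\Delta/K$.

If $|J|=1$, any tandem will do. Otherwise, the partition into singletons gives $N_J^\psi\le\sum_v\min\{n,B\psi_{\{v\}\cap J}\}$. Hence there are a node $v\in J$ and a mean-one function $\psi'\ge0$ of $x^v$, possibly constant, with

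$$\mathsf E[\min\{n,B\psi'\}\Phi(f_J)]\ge\Delta/K.$$

Place $v$ first and use $\psi_T=\psi'$ for all $T\ni v$. In any partition that splits $J$, a tandem link leaves the block of $v$. So (2) is at least $\min\{n,B\psi'\}$. ∎

**Proof of Theorem 3:** A *box* is a set $\mathcal B=\prod_{v\in J}[j_v,j_v+1)$ with integer $j_v$. Write $\mathcal B_T$ for its projection on $T$, and let $\ell_J$ be the likelihood ratio of the $J$-marginals of $G$ and $F$. If $\mathcal B$ contains $u\sqrt{2\log n}$, then uniformly for bounded $u$,

$$
F(\mathcal B_T)=n^{-|u_T|^2+o(1)},\qquad \epsilon\ell_J=n^{|u|^2-a_J(u)+o(1)}\ \text{ on }\mathcal B.\tag{18}
$$

*Converse.* Quantize each sample using bins of width $n^{-3}$ on $[-\lceil\log n\rceil,\lceil\log n\rceil)$ and two tail bins. Each node can redraw its sample from $\mathcal N(0,1)$ conditioned on its bin. This reproduces $\mathsf H_0$ exactly. It reproduces the $n$-cell law under $\mathsf H_1$ to within $o(1)$ in total variation, because $\log\ell_V$ has gradient $O(\log n)$ on the quantized range and the tails have $G$-mass $o(n^{-2})$. So we may apply (5) to the quantized model, for which $\Lambda=O(\log n)$ and (18) still holds.

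We have $\Phi(f_J)\le\Phi(\epsilon\ell_J)+\epsilon^2$. The second term contributes at most $n^{1-2\beta}$ to (3). Since $\Phi(t)\le|t|$, boxes outside a large enough multiple of radius $\sqrt{\log n}$ contribute at most $1/n$ through the first term.

For any remaining box, any $\psi$ and any $\mathcal P$ splitting $J$, independence under $F$ gives

$$
\mathsf E\big[\mathbb 1_{\mathcal B}N_J^\psi\big]\le\sum_{C\in\mathcal P}B(C)\,\mathsf E[\mathbb 1_{\mathcal B}\psi_{C\cap J}]\le F(\mathcal B)\sum_{C\in\mathcal P}\frac{B(C)}{F(\mathcal B_{C\cap J})}.
$$

The left side is also at most $nF(\mathcal B)$. By (18), the box contributes at most $n^{\nu_J(u)-h_J(u)+o(1)}$. There are $n^{o(1)}$ such boxes, so

$$\Delta\le n^{\Gamma+o(1)}+n^{1-2\beta}+1/n.$$

When $\Gamma<0$, the right side of (5) therefore tends to zero.

*Achievability.* Work with the budgets $\lfloor B_{vw}/(\log n)^{K+2}\rfloor$, which have the same exponents. For every $J$ and every box with all $|j_v|\le\log n$, let node $v\in J$ reduce its samples to the bits $\mathbb 1_{\{j_v\le X_i^v<j_v+1\}}$. Run steps 1 and 2 of the censoring test on these bits with $\psi_T=\mathbb 1_{\mathcal B_T}/F(\mathcal B_T)$ for $T\subseteq J$. On $\mathcal B$, the function $N_J^\psi$ equals a constant $N_{\mathcal B}$.

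As in the proof of Lemma 1, unless a flag is raised the fusion node can obtain

$$
S_{\mathcal B}=\#\{i\le N_{\mathcal B}:(X_i^v)_{v\in J}\in\mathcal B\}.
$$

This count is binomial, with null mean $m_0=\lfloor N_{\mathcal B}\rfloor F(\mathcal B)$. Select $\mathsf H_1$ if any run raises a flag or has

$$
S_{\mathcal B}\ge m_0+(\log n)^K(1+\sqrt{m_0}).
$$

There are $O(\log^Kn)$ runs, so the original budgets are respected for large $n$. Each run has false alarm probability at most $(\log n)^{-2K}+K^2/n$. Hence $\mathsf P_{\rm FA}\to0$.

If $\Gamma>0$, choose $(J,u)$ with $h_J(u)<\nu_J(u)$ and take the box containing $u\sqrt{2\log n}$. Abbreviate $a=a_J(u)$ and $\nu=\nu_J(u)$. From $2a-|u|^2<1<2\beta$ and $a\ge\beta$ we get $a-\beta<|u|^2$. Thus $G(\mathcal B)/F(\mathcal B)\to\infty$ by (18). The mean $m_1$ of $S_{\mathcal B}$ under $\mathsf H_1$ then satisfies

$$
m_1-m_0=n^{\nu-a+o(1)},\qquad \frac{(m_1-m_0)^2}{m_0}=n^{\nu-2a+|u|^2+o(1)} .
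$$

Both exponents are positive. The variance of $S_{\mathcal B}$ is at most $m_1$, so Chebyshev's inequality gives $\mathsf P_{\rm MD}\to0$. ∎

## References

[1] Y. I. Ingster, "Some problems of hypothesis testing leading to infinitely divisible distributions," *Math. Methods Statist.*, vol. 6, 1997.

[2] D. Donoho and J. Jin, "Higher criticism for detecting sparse heterogeneous mixtures," *Ann. Statist.*, vol. 32, 2004.

[3] J. G. Ligo, G. V. Moustakides, and V. V. Veeravalli, "Sparse Gaussian mixture detection: Low complexity, high performance tests via quantization," in *Proc. IEEE ISIT*, 2017.

[4] T. T. Cai, X. J. Jeng, and J. Jin, "Optimal detection of heterogeneous and heteroscedastic mixtures," *J. Roy. Statist. Soc. B*, vol. 73, 2011.

[5] T. T. Cai and Y. Wu, "Optimal detection of sparse mixtures against a given null distribution," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[6] C. Rago, P. Willett, and Y. Bar-Shalom, "Censoring sensors: A low-communication-rate scheme for distributed detection," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 32, 1996.

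[7] S. Appadwedula, V. V. Veeravalli, and D. L. Jones, "Decentralized detection with censoring sensors," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[8] R. Ahlswede and I. Csiszár, "Hypothesis testing with communication constraints," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[9] T. S. Han, "Hypothesis testing with multiterminal data compression," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[10] Y. Xiang and Y.-H. Kim, "Interactive hypothesis testing against independence," in *Proc. IEEE ISIT*, 2013.

[11] A. Pensia, V. Jog, and P.-L. Loh, "Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[12] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. ACM STOC*, 2019, arXiv:1901.09100.

[13] J. Liu, "A few interactions improve distributed nonparametric estimation, optimally," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

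[14] N. Dershowitz, R. Oshman, and T. Roth, "The communication complexity of multiparty set disjointness under product distributions," in *Proc. ACM STOC*, 2021.

[15] B. Szabó, L. Vuursteen, and H. van Zanten, "Optimal high-dimensional and nonparametric distributed testing under communication constraints," *Ann. Statist.*, vol. 51, 2023, arXiv:2202.00968.

[16] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," in *Proc. ACM STOC*, 2016, arXiv:1506.07216.

[17] C. Amiraz, R. Krauthgamer, and B. Nadler, "Distributed sparse normal means estimation with sublinear communication," *Information and Inference*, vol. 11, 2022, arXiv:2102.03060.

[18] J. Liu, P. Cuff, and S. Verdú, "Secret key generation with limited interaction," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

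[19] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, vol. 68, 2004.

[20] O. Ordentlich and Y. Polyanskiy, "Strong data processing constant is achieved by binary inputs," *IEEE Trans. Inf. Theory*, vol. 68, 2022, arXiv:2010.01987.

[21] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, vol. 19, 1948.

[22] L. Birgé and P. Massart, "Minimum contrast estimators on sieves: Exponential bounds and rates of convergence," *Bernoulli*, vol. 4, 1998.
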